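# On Haar wavelet methods for estimating functions of arbitrary smoothness

Claude

*Autonomous unpublished manuscript*

The convergence rate of a wavelet estimator is ordinarily limited by the number of vanishing moments of the wavelet. For Haar thresholding, mean integrated square error is at least of order $n^{-2/3}$ even when the target is a straight line. We show that this limit can be removed without changing the wavelet. Haar soft thresholding is averaged over all origins of the grid and applied repeatedly to its own residuals, with geometrically decreasing thresholds. If the ratio of successive thresholds is $(\log n)^{1/2}$, the estimator attains the rate $(n^{-1}\log n)^{2s/(2s+1)}$ for every $s>0$ at once. The rate is uniform over bounded functions on an interval that can be approximated with order $s$ by free-knot piecewise polynomials, so jumps and spatially varying smoothness are allowed. The result holds in density estimation, given an upper bound for the density, and in regression on a regular dyadic grid with sub-Gaussian errors of known scale. In Gaussian regression the rate is minimax, including the logarithm, and neither the averaging nor the repetition can be omitted.

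*Keywords:* boosting; convergence rate; cycle spinning; density estimation; Haar wavelet; nonlinear approximation; regression; saturation; thresholding; vanishing moments

## 1. Introduction

The order of a smoothing method usually determines how much smoothness it can exploit. Wavelet thresholding adapts to unknown and spatially variable smoothness $s$, but only while $s$ does not exceed the number $r$ of vanishing moments (Donoho and Johnstone 1998; Donoho *et al.* 1995). Beyond that point the method saturates. The Haar wavelet has $r=1$ and saturates first.

Hall and Patil (1995) described what the error of a wavelet estimator looks like when the target is smooth. They found that the bias of the linear part carries a factor which oscillates on the scale of the grid; for the Haar wavelet it is a sawtooth. They also proved that thresholding with a wavelet of order $r$ estimates a curve of frequency $\omega$ at the rate $(\omega n^{-1}\log n)^{2r/(2r+1)}$. Taken together, these findings raise a question. If the bias responsible for saturation is an oscillation tied to the grid, is the dependence of the rate on the order of the wavelet also an artefact of the grid?

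We show that in one dimension this dependence can be eliminated, using only Haar soft thresholding and two familiar operations. The first is averaging over the origin of the grid, or *cycle spinning* (Coifman and Donoho 1995). The second is smoothing the residuals and adding the result to the fit, with a lower threshold on each pass. The resulting estimator behaves like a wavelet estimator of unlimited order. In particular it achieves Hall and Patil's rate for all $r$ simultaneously. It fits no polynomials, and involves no choice of order or data-driven stopping rule.

Both operations are known to reduce the bias of *linear* methods. Averaging over shifts raises the order of a histogram from one to two (Scott 1985; Coifman and Donoho 1995). The same happens for forests whose partitions are independent of the data (Arlot and Genuer 2014; Mourtada *et al.* 2020). Randrianarisoa (2022) reached arbitrary Hölder smoothness with a Bayesian ensemble of shifted regular partitions. Smoothing the residuals is Tukey's (1977) twicing. The closest result to ours is that of Bühlmann and Yu (2003), who proved that repeating it allows a smoothing spline of fixed order to attain the optimal rate over Sobolev classes of any higher order. All these results concern spatially homogeneous smoothness. Bühlmann and Yu's proof uses the eigenvalues of a linear smoother, and linear smoothers are not rate-optimal over inhomogeneous classes (Donoho and Johnstone 1998).

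For thresholding, the benefit of cycle spinning is well documented numerically (Bruce *et al.* 1999). However, the usual risk bound is inherited by convexity from a single basis, and so retains the restriction on $s$. Residual iterations with decreasing regularization are used in image analysis (Starck *et al.* 2004; Tadmor *et al.* 2004), and we take the form of our algorithm from there. Genzel *et al.* (2021) observed in compressed sensing that, for redundant Haar systems, the synthesized sign pattern of the coefficients matters more than their number. A related cancellation underlies our inequality (2.5). Our rates can also be obtained by methods that contain high-order approximation explicitly, such as penalized selection among piecewise polynomials (Barron *et al.* 1999). What is new is that a first-order thresholding rule produces them.

Section 2 develops the deterministic theory. It shows that the bias of cycle-spun Haar thresholding does not saturate, and that the residuals remain as smooth as the original function however many passes are made. Section 3 gives the statistical consequences and the lower bounds. Proofs are in the Appendix.

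## 2. Cycle spinning in the absence of noise

### 2.1. SUMMARY

Section 2.2 defines the cycle-spun operator, and Section 2.3 our measure of smoothness. Section 2.4 gives three inequalities for a single pass. Section 2.5 treats repeated passes.

### 2.2. DEFINITION AND BASIC PROPERTIES

Let $\nu=2^q$, where $q\ge1$. A *vector* is a real function on $\{0,\dots,\nu-1\}$, extended periodically. We also regard it as a step function on $\nu$ equal cells of $[0,1)$. Put $\langle g,h\rangle=\nu^{-1}\sum_x g(x)h(x)$, $\|g\|^2=\langle g,g\rangle$ and $\bar g=\langle g,1\rangle$.

For $0\le k<q$ let $L_k=2^{-k}\nu$. Let $\psi_k(x)$ equal $2^{k/2}$ for $0\le x<L_k/2$, equal $-2^{k/2}$ for $L_k/2\le x<L_k$, and vanish on the rest of the period. Write $\psi_{k,t}(x)=\psi_k(x-t)$. For each origin $a$, the constant $1$ and the vectors $\psi_{k,a+\ell L_k}$, $0\le\ell<2^k$, form an orthonormal Haar basis.

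Define
$$\rho_\delta(u)=\max\{-\delta,\min(u,\delta)\},\qquad \eta_\delta(u)=u-\rho_\delta(u),$$
so that $\eta_\delta$ is soft thresholding. Haar thresholding with origin $a$, and its cycle-spun version, are
$$T^a_\delta g=\bar g+\sum_{k,\ell}\eta_\delta(\langle g,\psi_{k,a+\ell L_k}\rangle)\,\psi_{k,a+\ell L_k},\qquad T_\delta g=\nu^{-1}\sum_{a=0}^{\nu-1}T^a_\delta g. \tag{2.1}$$

An *array* is a function $v(k,t)$ of level $0\le k<q$ and position $0\le t<\nu$. Let $\mu$ put mass $L_k^{-1}$ at $(k,t)$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. The total mass of $\mu$ is $\nu-1$. The coefficient map and its adjoint are
$$Ag(k,t)=\langle g,\psi_{k,t}\rangle,\qquad A^*v=\int v(k,t)\,\psi_{k,t}\,\mathrm d\mu .$$
Averaging the orthonormal expansions gives $A^*Ag=g-\bar g$, so $A$ and $A^*$ are contractions. Writing $R_\delta g=g-T_\delta g$ for the residual, we have
$$T_\delta g=\bar g+A^*\eta_\delta(Ag),\qquad R_\delta g=A^*\rho_\delta(Ag). \tag{2.2}$$
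Hence $R_\delta g$ has mean zero, and
$$\|R_\delta g-R_\delta h\|\le\|g-h\|. \tag{2.3}$$

### 2.3. MEASURING SMOOTHNESS

A *piece* of degree $D$ is a vector which agrees with a polynomial of degree at most $D$ on a set of consecutive integers in $\{0,\dots,\nu-1\}$, and vanishes on the rest of the period. Let $\mathscr S_m$ be the set of sums of $m$ pieces, with $\mathscr S_0=\{0\}$. Let $E_m(g)$ be the distance from $g$ to $\mathscr S_m$, and put
$$|g|_\alpha=\sup_{m\ge0}\,(m+1)^\alpha E_m(g).$$
This is the usual quasi-norm of free-knot approximation (DeVore 1998). Since $\mathscr S_m+\mathscr S_{m'}=\mathscr S_{m+m'}$,
$$\|g\|\le|g|_\alpha,\qquad |g+h|_\alpha\le2^\alpha(|g|_\alpha+|h|_\alpha). \tag{2.4}$$
When discussing smoothness $s$ we take $D=\lceil s\rceil$, in both $|\cdot|_s$ and $|\cdot|_{s+1/2}$. The degree enters only the analysis.

### 2.4. A SINGLE PASS

**Theorem 2.1** *For each $s>0$ there is a constant $C$, depending only on $s$, such that for all $\nu$, all $\delta>0$ and all vectors $g$,*
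$$\|R_\delta g\|\le C\,|g|_s^{1/(2s+1)}\,\delta^{2s/(2s+1)}, \tag{2.5}$$
$$|R_\delta g|_{s+1/2}\le C\,|g|_{s+1/2}, \tag{2.6}$$
*and, if $\bar g=0$,*
$$|T_\delta g|_{s+1/2}\le C\,\delta^{-1}\|g\|\,|g|_s. \tag{2.7}$$

*Remark 2.1*

For a fixed origin, (2.5) is false whenever $s>1$. The vector $g(x)=x/\nu$ has $|g|_s\le1$ for every $s$, but $\|g-T^0_\delta g\|$ is of exact order $\delta^{2/3}$ for $\nu^{-3/2}\le\delta\le1$. Its clipped coefficients are constant along most of each level. On one grid such a row synthesizes to a square wave, whereas over all grids it synthesizes to zero. After averaging, the cost of a row is governed by how often it turns, and a polynomial of any degree turns only a few times.

### 2.5. REPEATED PASSES

Inequality (2.5) controls bias but not variance. A straight line still has Haar coefficients exceeding $\delta$ on a set of $\mu$-measure about $\delta^{-2/3}$, and noise passes through all of them. This suggests removing most of the function with a high threshold before using a low one.

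The difficulty is that each pass creates new knots. By itself, (2.6) allows the smoothness norm of the residuals to grow exponentially with the number of passes. The next theorem rules this out.

**Theorem 2.2** *For each $s>0$ there are constants $\Lambda_0\ge2$ and $C$, depending only on $s$, with the following property. Suppose that $\Lambda\ge\Lambda_0$, $\delta_0>0$, $\bar g_0=0$ and $\|g_0\|\le\delta_0$. Put $\delta_j=\Lambda^{-j}\delta_0$ and $g_j=R_{\delta_j}g_{j-1}$. Then for all $j\ge0$,*
$$|g_j|_s\le C|g_0|_s,\qquad \|g_j\|\le C\,|g_0|_s^{1/(2s+1)}\,\delta_j^{2s/(2s+1)}. \tag{2.8}$$

*Remark 2.2*

Let $N=(|g_0|_s/\delta_j)^{2/(2s+1)}$. By Chebyshev's inequality and (2.8), the coefficients retained in the first $j$ passes have total $\mu$-measure at most $C\Lambda^2N$. That measure is the average, over origins, of the number of Haar functions used. The error is at most $C|g_0|_sN^{-s}$, as for the best $N$-term approximation by a wavelet of order exceeding $s$.

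## 3. The estimator

### 3.1. SUMMARY

Section 3.2 defines the estimator and bounds its risk under a general condition on the noise. Section 3.3 gives the main result, for densities and regression functions. Section 3.4 gives lower bounds.

### 3.2. DEFINITION AND RISK BOUND

Let $Y$ be a data vector, and let $\delta>0$ and $\Lambda>1$. Choose an integer $J\ge0$ with $\Lambda^J\delta\ge\|Y\|$, and put $\delta_j=\Lambda^{J-j}\delta$. Define
$$\hat f_0=\bar Y,\qquad \hat f_j=\hat f_{j-1}+T_{\delta_j}(Y-\hat f_{j-1})\quad(1\le j\le J),\qquad \hat f=\hat f_J. \tag{3.1}$$
An initial pass with threshold at least $\|Y\|$ retains no coefficients. Therefore $\hat f$ does not depend on the choice of $J$.

**Theorem 3.1** *Let $Y=g+\zeta$, where $g$ is non-random. Suppose that for every vector $e$ with $\|e\|=1$, and every $y\ge1$,*
$$\mathrm E\langle\zeta,e\rangle^2\le\tau^2,\qquad P(|\langle\zeta,e\rangle|>y\delta/2)\le2\nu^{-y}. \tag{3.2}$$
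*If $s>0$ and $\Lambda\ge\Lambda_0(s)$, then*
$$\mathrm E\|\hat f-g\|^2\le C(\delta^2+\Lambda^2\tau^2)\{1+(|g|_s/\delta)^{2/(2s+1)}\}, \tag{3.3}$$
*where $C$ depends only on $s$.*

In the models below, $\delta^2$ exceeds $\tau^2$ by a factor of order $\log n$. Thus $\Lambda$ may diverge at no cost in rate, and one estimator serves for all $s$.

### 3.3. DENSITY ESTIMATION AND NONPARAMETRIC REGRESSION

Let $\mathscr F_s(M,B)$ be the class of functions $f$ on $[0,1]$ such that $|f|\le B$ and, for every $m\ge0$, $f$ is within $L^2$ distance $M(m+1)^{-s}$ of a sum of $m$ polynomial pieces. Here a piece is a polynomial of degree at most $\lceil s\rceil$ multiplied by the indicator of an interval. We consider two models.

*Density model.* We observe $n$ independent values from a density $f\le B$ on $[0,1]$. Let $\nu$ be the largest power of two not exceeding $n/\log n$, and let $Y$ be the histogram density estimator with $\nu$ equal bins. Take $\delta=8B(n^{-1}\log n)^{1/2}$.

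*Regression model.* Here $n=\nu$ and $Y_i=f_i+\epsilon_i$, where $f_i$ is the average of $f$ over the $i$th cell. The errors are independent and satisfy $\mathrm E\exp(t\epsilon_i)\le\exp(\sigma^2t^2/2)$ for all $t$, where $\sigma>0$. Take $\delta=\sigma(8n^{-1}\log n)^{1/2}$.

**Theorem 3.2** *In either model, define $\hat f$ by (3.1) with $\Lambda=(\log n)^{1/2}$. For every $s>0$ there are constants $C$ and $n_0$, depending only on $s$, $B$ and (in regression) $\sigma$, such that for all $n\ge n_0$ and $M\ge1$,*
$$\sup_{f\in\mathscr F_s(M,B)}\int_0^1\mathrm E_f(\hat f-f)^2\le C\,M^{2/(2s+1)}(n^{-1}\log n)^{2s/(2s+1)}. \tag{3.4}$$
*In the density model the supremum is over the densities in the class.*

*Remark 3.1*

By Taylor's theorem, a function that is Hölder of order $s$ on each of finitely many intervals covering $[0,1]$ lies in some $\mathscr F_s(M,B)$. So for a piecewise $C^\infty$ function the risk is $O(n^{-1+\varepsilon})$ for every $\varepsilon>0$. For suitable $M$, the class also contains all functions bounded by $B$ in a given ball of the Besov space $B^s_{p,\infty}$, provided $1/p<s+\frac12$ (Birgé and Massart 2000).

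*Remark 3.2*

Hall and Patil (1995) consider densities $1+a\gamma(\omega x)$, where $\gamma$ and $\gamma^{(r)}$ are bounded. For $\omega\ge1$ these lie in $\mathscr F_r(C\omega^r,B)$. The right-hand side of (3.4) is then of order $(\omega n^{-1}\log n)^{2r/(2r+1)}$. This is the rate which their Theorem 3.1 obtains using a wavelet of order $r$.

*Remark 3.3*

If regression data are sampled at points, Theorem 3.1 applies directly with $g(i)=f(i/n)$ and loss measured at the design points. For the piecewise Hölder functions of Remark 3.1, $|g|_s$ is bounded uniformly in $n$, and the rate is unchanged.

*Remark 3.4*

One pass takes $O(\nu\log\nu)$ operations (Coifman and Donoho 1995). In Theorem 3.2, $O_p(\log n/\log\log n)$ passes suffice.

*Remark 3.5*

Our proof gives very large values of $\Lambda_0(s)$ and $n_0$, and we make no claim about moderate sample sizes. We do not know whether a fixed ratio such as $\Lambda=2$ works for all $s$. The argument is specific to one dimension and uses the piecewise polynomial form of the Haar wavelet.

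### 3.4. CAN THE RATE BE IMPROVED, OR THE METHOD SIMPLIFIED?

**Theorem 3.3** *Consider the regression model with $N(0,\sigma^2)$ errors, and fix $s,M,B>0$. There is a constant $c>0$ such that the following hold for all large $n$.*

*(i) Every estimator has maximum risk over $\mathscr F_s(M,B)$ at least $c(n^{-1}\log n)^{2s/(2s+1)}$.*

*(ii) If $T$ is replaced by $T^0$ in (3.1), the risk at $f(x)=x$ is at least $cn^{-2/3}$ for all non-random $\delta$ and $\Lambda$.*

*(iii) The single-pass estimator $T_\delta Y$ has risk at least $cn^{-3/4}$ at $f(x)=x$, for all non-random $\delta$.*

Part (i) is the familiar bound for sparse alternatives, and shows that (3.4) has the optimal order in $n$. By (ii) and (iii), neither operation alone removes saturation. Used together, they estimate the same straight line with risk $O(n^{-1+\varepsilon})$.

## Appendix: Proofs of the theorems

In Sections A.1–A.4, constants $C$ depend only on smoothness indices and degrees. They never depend on $\nu$, $\delta$ or $\Lambda$.

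### A.1. PIECEWISE POLYNOMIALS

An array is called a piece if it is a piece on one level and zero on the others. Define $\mathscr S_m$, $E_m$ and $|\cdot|_\alpha$ for arrays as before, using $\|\cdot\|_\mu$. When the degree matters we write $\mathscr S_m^D$, $E_m^D$ and $|\cdot|_{\alpha,D}$, always with $D\ge1$.

The set $\mathscr S_m$ is a finite union of subspaces. Hence a nearest point to any $u$ exists, and its norm does not exceed that of $u$. Since $E_m$ is non-increasing in $m$, a bound $E_{Km}(u)\le b(m+1)^{-\alpha}$ for all $m\ge0$, with $K$ a positive integer, implies $|u|_\alpha\le K^\alpha b$. We use this without further comment.

Put $\|g\|_1=\nu^{-1}\sum|g(x)|$ and $V(g)=\sum|g(x+1)-g(x)|$, summing over one period. Let $A_kg$ be the part of $Ag$ on level $k$. We need four elementary facts.

(P1) A member of $\mathscr S_m$ is a sum of at most $2m$ pieces with disjoint supports.

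(P2) If $w\in\mathscr S_m^D$, then $\rho_\delta(w)$ and $\eta_\delta(w)$ belong to $\mathscr S^D_{6Dm}$. The variation of $\rho_\delta(w)$, summed over levels, is at most $8Dm\delta$. Indeed, $w$ splits into at most $2Dm$ disjoint pieces, each monotone on its interval. Thresholding divides each of these into at most three, and each has variation at most $4\delta$ after clipping.

(P3) The maps $A_k$ and $A^*$ take a piece of degree $D$ into $\mathscr S_7^{D+1}$. In each case the image is a multiple of a second difference, with step $L_k/2$, of the partial sums of the periodically extended piece. It is therefore polynomial between at most six break points in a period.

(P4) Let $g$ be a piece whose interval has $L$ points, and put $\lambda=L/\nu$. Rescale these points to $0,1/L,\dots,(L-1)/L$. Then $g$ is given there by a polynomial whose coefficients are bounded by $C\lambda^{-1/2}\|g\|$. To see this, note that the root mean square over these points is a norm on polynomials of degree at most $\min(D,L-1)$, and converges to the $L^2[0,1]$ norm as $L\to\infty$. In particular,
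$$\|g\|_\infty+V(g)\le C\lambda^{-1/2}\|g\|.$$

Write $w*\psi_k(x)=\nu^{-1}\sum_tw(t)\psi_k(x-t)$. Then
$$\|w*\psi_k\|\le\|w\|_1,\qquad\|w*\psi_k\|_\infty\le2^{-k/2}\|w\|_\infty,\qquad\|w*\psi_k\|_1\le2^{-3k/2}V(w). \tag{A.1}$$
The first two bounds are Young's inequality. For the third, pair the two halves of $\psi_k$ and use $\|w-w(\cdot+L_k/2)\|_1\le2^{-k-1}V(w)$.

The same bounds hold for the reflection $\check\psi_k$. Moreover,
$$A^*v=\sum_k2^k\,v(k,\cdot)*\psi_k,\qquad\|A_kg\|_\mu^2=2^k\|g*\check\psi_k\|^2 .$$
For a piece $g$ as in (P4), it follows from (A.1) and $\|g\|_1\le\lambda^{1/2}\|g\|$ that
$$\|A_kg\|_\mu\le C\min\{2^k\lambda,\,(2^k\lambda)^{-1}\}^{1/2}\,\|g\|. \tag{A.2}$$

**Lemma A.1** (Maurey; see Pisier 1981) *Let $u=\sum u_i$ be a finite sum in a Hilbert space, and let $m\ge1$. Some linear combination of at most $m$ of the $u_i$ is within $m^{-1/2}\sum\|u_i\|$ of $u$.*

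**Lemma A.2** *Let $0<\alpha<D+1$ and $D'\ge D$. For a vector or array $u$, a vector $g$ and an array $v$,*
$$|u|_{\alpha,D}\le C|u|_{\alpha,D'},\qquad|Ag|_{\alpha,D}\le C|g|_{\alpha,D},\qquad|A^*v|_{\alpha,D}\le C|v|_{\alpha,D}.$$

*Proof.* We begin with a standard telescoping argument. Let $Q$ be a linear contraction. Suppose that for some $\beta>\alpha$ and some integer $K$,
$$E^{D_2}_{Km\ell}(Qw)\le K\ell^{-\beta}\|w\|\qquad\text{for all }w\in\mathscr S_m^{D_1}\text{ and all integers }m,\ell\ge1. \tag{A.3}$$
We claim that $|Qu|_{\alpha,D_2}\le C|u|_{\alpha,D_1}$.

Assume $|u|_{\alpha,D_1}=1$, and let $w_i$ be nearest to $u$ in $\mathscr S^{D_1}_{2^i-1}$. Then $w_0=0$, and $d_i=w_i-w_{i-1}$ lies in $\mathscr S^{D_1}_{2^{i+1}}$ with $\|d_i\|\le C2^{-i\alpha}$. Fix $\theta\in(\alpha/\beta,1)$. Given $j$, apply (A.3) to each $d_i$, $1\le i\le j$, with $\ell=\lceil2^{\theta(j-i)}\rceil$. This approximates $Qu$ by at most $C\sum_i2^{i+\theta(j-i)}\le C2^j$ pieces, with error at most
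$$2^{-j\alpha}+C\sum_{i\le j}2^{-\beta\theta(j-i)}2^{-i\alpha}\le C2^{-j\alpha}.$$
Since also $\|Qu\|\le1$, the claim follows.

For the first inequality, take $Q$ to be the identity. Write $w\in\mathscr S_m^{D'}$ as in (P1), cut each rescaled interval into $\ell$ equal parts, and use a Taylor polynomial of degree $D$ on each part. By (P4) the error is at most $C\ell^{-(D+1)}\|w\|$. This is (A.3) with $\beta=D+1$.

The third inequality follows from the first and (P3).

For the second, write $w\in\mathscr S_m^D$ as a sum of at most $2m$ disjoint pieces $h_i$, with relative lengths $\lambda_i$. In $Aw=\sum_{i,k}A_kh_i$, keep the terms with $|\log_2(2^k\lambda_i)|\le\ell$. There are at most $2m(2\ell+1)$ of them. By (A.2), the norms of the other terms sum to at most
$$C2^{-\ell/2}\sum_i\|h_i\|\le C2^{-\ell/2}m^{1/2}\|w\|.$$
By Lemma A.1, a combination of $m$ of these terms approximates their sum within $C2^{-\ell/2}\|w\|$. In view of (P3), this gives (A.3) for $Q=A$, $D_1=D$, $D_2=D+1$ and any $\beta$. The first inequality reduces the degree to $D$. $\square$

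### A.2. PROOF OF THEOREM 2.1

Since $D=\lceil s\rceil$, Lemma A.2 applies with both $\alpha=s$ and $\alpha=s+\frac12$. Let $v=Ag$, and let $w$ be nearest to $v$ in $\mathscr S_m$. Then
$$\|v-w\|_\mu=E_m(v)\le C|g|_s(m+1)^{-s},\qquad\|w\|_\mu\le\|v\|_\mu\le\|g\|. \tag{A.4}$$

*Proof of (2.5).* Let $V_k$ be the variation of $\rho_\delta(w)$ on level $k$, and let $F_k$ be the contribution of that level to $A^*\rho_\delta(w)$. By (A.1),
$$\|F_k\|_\infty\le2^{k/2}\delta,\qquad\|F_k\|_1\le2^{-k/2}V_k .$$
Hence, by (P2),
$$\|A^*\rho_\delta(w)\|^2\le2\sum_k\sum_{l\le k}\|F_k\|_1\|F_l\|_\infty\le C\delta\sum_kV_k\le Cm\delta^2 .$$
Since $\rho_\delta$ and $A^*$ are contractions, (2.2) and (A.4) give
$$\|R_\delta g\|\le C|g|_s(m+1)^{-s}+C\delta m^{1/2}.$$
Now take $m=\lfloor(|g|_s/\delta)^{2/(2s+1)}\rfloor$.

*Proof of (2.6).* By (P2), $E_{6Dm}\{\rho_\delta(v)\}\le E_m(v)$. Thus $|\rho_\delta(v)|_{s+1/2}\le C|v|_{s+1/2}$. Combine this with (2.2) and Lemma A.2.

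*Proof of (2.7).* Let $m\ge1$ and $d=\eta_\delta(v)-\eta_\delta(w)$, so that
$$T_\delta g=A^*\eta_\delta(w)+A^*d .$$
By (P2) and (P3), the first term lies in $\mathscr S^{D+1}_{42Dm}$.

The array $d$ vanishes unless $|v|>\delta$ or $|w|>\delta$. By (A.4), this set has $\mu$-measure at most $2\delta^{-2}\|g\|^2$. Since $|d|\le|v-w|$, the Cauchy–Schwarz inequality gives
$$\int|d|\,\mathrm d\mu\le2^{1/2}\delta^{-1}\|g\|\,E_m(v).$$
Now $A^*d$ is a sum of multiples of the unit vectors $\psi_{k,t}$, each of which lies in $\mathscr S_3$. The norms of the summands add up to $\int|d|\,\mathrm d\mu$. Lemma A.1 and (A.4) therefore yield
$$E^{D+1}_{(42D+3)m}(T_\delta g)\le C\delta^{-1}\|g\|\,|g|_s\,(m+1)^{-s-1/2}.$$
This bound also holds for $m=0$, because
$$\|T_\delta g\|\le\int|\eta_\delta(v)|\,\mathrm d\mu\le\delta^{-1}\|g\|^2 .$$
We have proved (2.7) with degree $D+1$ on the left, and Lemma A.2 reduces the degree to $D$. $\square$

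### A.3. PROOF OF THEOREM 2.2

The idea is to treat old and recent passes differently. By (2.7), what the old passes subtracted is smoother than $g_0$, and is cheap to approximate at the current accuracy. Inequality (2.6) is then needed for only a bounded number of recent passes.

We may assume $g_0\ne0$. Since $R_{c\delta}(cg)=cR_\delta g$ for $c>0$, we may rescale $g_0$ and the thresholds so that $|g_0|_s=\varepsilon$. Here $\varepsilon\in(0,1]$ is a constant, depending only on $s$, to be chosen below. Put
$$\alpha=s+\tfrac12,\qquad m_j=\delta_j^{-1/\alpha},\qquad\Gamma=\Lambda^{1/\alpha}=m_j/m_{j-1}.$$
We prove by induction that $|g_j|_s\le1$. Let $j\ge1$, and suppose that this holds for all smaller indices.

*Step 1: sizes of the residuals and increments.* By (2.5), there is a constant $C_1\ge1$ such that
$$\|g_l\|\le C_1m_l^{-s},\qquad0\le l\le j. \tag{A.5}$$
For $l=0$ we have used instead $\|g_0\|\le\min(1,\delta_0)\le\delta_0^{s/\alpha}$.

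Put $z_l=g_{l-1}-g_l=T_{\delta_l}g_{l-1}$. Every $g_l$ has mean zero, so (2.7) and (A.5) give
$$|z_l|_\alpha\le Cm_l^{\alpha}m_{l-1}^{-s}=C\Gamma^sm_l^{1/2},\qquad1\le l\le j .$$
Assume that $\Gamma^{1/2}\ge2^{\alpha+1}$. Repeated use of (2.4) shows that, for $1\le i\le j$,
$$|z_1+\dots+z_i|_\alpha\le\sum_{l=1}^i2^{\alpha(i-l+1)}|z_l|_\alpha\le C\Gamma^sm_i^{1/2}. \tag{A.6}$$

Fix $m\ge0$ and write $N=m+1$. We must show that $E_m(g_j)\le N^{-s}$.

*Step 2: the case $N\le m_{j-1}$.* By (A.5),
$$E_m(g_j)\le\|g_j\|\le C_1\Gamma^{-s}N^{-s}.$$
This suffices if $\Gamma^s\ge C_1$.

*Step 3: the case $N>m_{j-1}$.* Let $\kappa=\lceil2s\rceil+2$ and $i=\max(j-\kappa,0)$. If $i\ge1$, then
$$\Gamma^sm_i^{1/2}=\Gamma^{s-(\kappa-1)/2}m_{j-1}^{1/2}\le\Gamma^{-1/2}N^{1/2}. \tag{A.7}$$

Let $h$ be nearest to $g_0$ in $\mathscr S_m$, so that $\|g_0-h\|\le\varepsilon N^{-s}$. Then $E_{m'}(h)=0$ for $m'\ge m$, and $E_{m'}(h)\le2\varepsilon(m'+1)^{-s}$ for $m'<m$. Hence $|h|_\alpha\le2\varepsilon N^{1/2}$.

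Put $u=h-(z_1+\dots+z_i)$, the sum being empty if $i=0$. Then $g_i-u=g_0-h$. By (2.4), (A.6) and (A.7),
$$|u|_\alpha\le C(\varepsilon+\Gamma^{-1/2})N^{1/2}.$$

Let $S=R_{\delta_j}\circ\dots\circ R_{\delta_{i+1}}$, so that $Sg_i=g_j$. By (2.3), $\|g_j-Su\|\le\varepsilon N^{-s}$. Since $S$ has at most $\kappa$ factors and $\kappa$ depends only on $s$, (2.6) gives $|Su|_\alpha\le C|u|_\alpha$. Therefore
$$E_m(g_j)\le\|g_j-Su\|+N^{-\alpha}|Su|_\alpha\le C_2(\varepsilon+\Gamma^{-1/2})N^{-s},$$
where $C_2\ge1$ depends only on $s$.

Choose $\varepsilon=1/(2C_2)$. Choose $\Lambda_0\ge2$ so that $\Lambda\ge\Lambda_0$ implies
$$\Gamma^{1/2}\ge\max(2^{\alpha+1},2C_2),\qquad\Gamma^s\ge C_1 .$$
This completes the induction. Undoing the scaling in $|g_j|_s\le1$ and in (A.5) gives (2.8). $\square$

### A.4. PROOF OF THEOREM 3.1

Run the recursion (3.1) with a non-random $J$ such that $\delta_0=\Lambda^J\delta\ge\|g\|$. For every realization, the output equals $\hat f$ when $J$ is large enough. By Fatou's lemma, it suffices to prove (3.3) for this output, uniformly in $J$.

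Let $g_0=g-\bar g$ and $g_j=R_{\delta_j}g_{j-1}$. By (2.4), $|g_0|_s\le C|g|_s$, and Theorem 2.2 applies to this non-random sequence. Put
$$y_j=Y-\hat f_j,\qquad\zeta_0=\zeta-\bar\zeta,\qquad e_j=y_j-g_j-\zeta_0 .$$
Then $y_j=R_{\delta_j}y_{j-1}$, $e_0=0$ and
$$\hat f_J-g=\bar\zeta-g_J-e_J. \tag{A.8}$$

Write $v=Ag_{j-1}$ and $\xi=A\zeta$. By (2.2),
$$e_j=\{R_{\delta_j}y_{j-1}-R_{\delta_j}(g_{j-1}+\zeta_0)\}-A^*\{\eta_{\delta_j}(v+\xi)-\eta_{\delta_j}(v)\}.$$
The first term has norm at most $\|e_{j-1}\|$, by (2.3). Considering separately the cases $|v|>\delta_j/2$ and $|v|\le\delta_j/2$, we see that
$$|\eta_{\delta_j}(v+\xi)-\eta_{\delta_j}(v)|\le2\delta_j^{-1}|v|\,|\xi|+(|\xi|-\delta_j/2)_+ .$$

By (3.2), each entry of $\xi$ satisfies $\mathrm E\xi^2\le\tau^2$ and, for $y\ge1$,
$$\mathrm E(|\xi|-y\delta/2)_+^2\le\int_0^\infty4x\,\nu^{-y-2x/\delta}\,\mathrm dx=\delta^2\nu^{-y}(\log\nu)^{-2}.$$
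Take $y=\Lambda^{J-j}$, and recall that $\mu$ has mass less than $\nu$. Minkowski's inequality gives
$$(\mathrm E\|e_J\|^2)^{1/2}\le2\tau\sum_{j=1}^J\delta_j^{-1}\|g_{j-1}\|+\frac{\delta}{\log\nu}\sum_{i\ge0}\nu^{(1-\Lambda^i)/2}.$$

The last term is at most $C\delta$, since $\nu\ge2$ and $\Lambda\ge2$. By (2.8),
$$\delta_j^{-1}\|g_{j-1}\|\le C\Lambda(|g|_s/\delta_j)^{1/(2s+1)},$$
and these bounds sum geometrically to at most $C\Lambda(|g|_s/\delta)^{1/(2s+1)}$. Finally, $\mathrm E\bar\zeta^2\le\tau^2$, and (2.8) gives $\|g_J\|\le C\delta(|g|_s/\delta)^{1/(2s+1)}$. Substituting into (A.8) proves (3.3). $\square$

### A.5. PROOF OF THEOREM 3.2

Let $\Pi$ denote averaging over cells, and put $g=\Pi f=\mathrm EY$ and $\zeta=Y-g$. We first check (3.2) for a unit vector $e$.

In the regression model, $\langle\zeta,e\rangle$ is sub-Gaussian with variance parameter $\tau^2=\sigma^2/n$. The probability in (3.2) is therefore at most $2n^{-y^2}$.

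In the density model, $\langle\zeta,e\rangle$ is a centred mean of $n$ independent variables, each bounded by $\nu^{1/2}$ and with variance at most $B$. So we may take $\tau^2=B/n$. For $z\ge B$, Bernstein's inequality and $\nu\le n/\log n$ give
$$P\{|\langle\zeta,e\rangle|>z(n^{-1}\log n)^{1/2}\}\le2\exp\left(-\frac{z^2\log n}{2B+4z/3}\right)\le2n^{-z/4}.$$
Take $z=4By$, and note that $B\ge1$.

In both models $\Lambda^2\tau^2\le C\delta^2$, and $\Lambda\ge\Lambda_0(s)$ for large $n$. The contraction $\Pi$ takes a polynomial piece on $[0,1]$ into $\mathscr S_3$, so $|g|_s\le3^sM$. Since $M\ge1$, Theorem 3.1 bounds $\mathrm E\|\hat f-g\|^2$ by the right-hand side of (3.4).

It remains to bound $\|f-\Pi f\|$. Let $w$ be an approximation to $f$ with $m$ pieces, as in the definition of $\mathscr F_s(M,B)$, and put $w'=\rho_B(w)$. Then $\|f-w'\|\le M(m+1)^{-s}$. As in (P2), $w'$ has variation at most $CBm$. Summing its squared oscillations over cells gives $\|w'-\Pi w'\|^2\le CB^2m/\nu$. Since $B^2/\nu\le C\delta^2$,
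$$\|f-\Pi f\|\le M(m+1)^{-s}+C\delta m^{1/2}.$$
Taking $m=\lfloor(M/\delta)^{2/(2s+1)}\rfloor$ completes the proof. $\square$

### A.6. PROOF OF THEOREM 3.3

*(i)* Put $m=\lceil(n/\log n)^{1/(2s+1)}\rceil$, $K=\lfloor n^{s/(2s+1)}\rfloor$ and $b=c_0(n^{-1}\log n)^{1/2}$. Choose $mK$ disjoint intervals, each consisting of $\lfloor n/(mK)\rfloor$ cells. Let $e_{i\ell}$, for $i\le m$ and $\ell\le K$, be their indicators scaled to unit norm. For $\theta\in\{1,\dots,K\}^m$ define
$$f_\theta=b\sum_{i=1}^me_{i\theta_i}.$$
This function has $m$ pieces, $m^s\|f_\theta\|\le Cc_0$, and $\sup|f_\theta|\to0$. It therefore lies in $\mathscr F_s(M,B)$ when $c_0$ is small and $n$ is large.

Give $\theta$ the uniform distribution. Changing one coordinate of $\theta$ produces Kullback–Leibler divergence $nb^2/\sigma^2$, which is at most $\frac14\log K$ for small $c_0$. By Fano's inequality, conditionally on the other coordinates, any estimate of $\theta_i$ is wrong with probability at least $\frac34-\log2/\log K\ge\frac12$.

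Given an estimator of $f$, estimate $\theta_i$ by minimum distance on the $i$th group of intervals. An error entails squared loss at least $b^2/2$ on that group. The Bayes risk is thus at least $mb^2/4$, which proves (i).

For the remaining parts, let $f(x)=x$, $g=\Pi f$ and $v=Ag$. The entries of $\xi=A(Y-g)$ are $N(0,\sigma^2/n)$, and
$$v(k,t)=-2^{-3k/2}/4,\qquad0\le t\le n-L_k. \tag{A.9}$$

*(ii)* In a fixed basis, a pass simply clips the coefficients of the residual. Since $\rho_u\circ\rho_{u'}=\rho_{\min(u,u')}$, the output is $T^0_\delta Y$. Choose $k$ with $2^k\asymp n^{1/3}$. By (A.9), each of the $2^k$ coefficients on that level is of exact order $n^{-1/2}$. Its empirical value has the wrong sign with probability bounded away from zero, and in that event the error is at least the size of the coefficient. The risk is therefore at least $c2^k/n$.

*(iii)* By (2.2),
$$\langle g-\mathrm ET_\delta Y,\,g\rangle=\int v\,\mathrm E\rho_\delta(v+\xi)\,\mathrm d\mu .$$
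By symmetry of $\xi$, the integrand is non-negative and non-decreasing in $\delta$. For $0\le t\le n/8$ we have $v(0,t)=t/n-\frac14\le-\frac18$. At these points the integrand is at least $\min(\delta,\frac1{16})/16$ for large $n$. Hence $\|g-\mathrm ET_\delta Y\|\ge c\min(\delta,1)$, which proves (iii) when $\delta\ge n^{-3/8}$.

Suppose instead that $\delta<n^{-3/8}$, and put $\pi=P(|v+\xi|>\delta)$. The expected derivative of $T_\delta$ at $Y$ is
$$H=1\otimes1+\int\pi(k,t)\,\psi_{k,t}\otimes\psi_{k,t}\,\mathrm d\mu .$$
By Bessel's inequality and Gaussian integration by parts, the integrated variance of $T_\delta Y$ is at least
$$\frac{\sigma^2}{n}\operatorname{tr}(H^2)\ge\frac{\sigma^2}{n}\iint\pi(k,t)\,\pi(k',t')\,\langle\psi_{k,t},\psi_{k',t'}\rangle^2\,\mathrm d\mu\,\mathrm d\mu .$$
Take the largest $k$ with $2^{-3k/2}/4\ge n^{-3/8}$, so that $2^k\asymp n^{1/4}$. By (A.9), $\pi(k,t)\ge\frac12$ for $0\le t\le n-L_k$. Also $\langle\psi_{k,t},\psi_{k,t'}\rangle\ge\frac12$ when $|t-t'|\le L_k/6$. Restricting the double integral to these pairs shows that it is at least $c2^k$. The variance is therefore at least $cn^{-3/4}$. $\square$

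## References

Arlot, S. and Genuer, R. (2014) Analysis of purely random forests bias. arXiv:1407.3939.

Barron, A., Birgé, L. and Massart, P. (1999) Risk bounds for model selection via penalization. *Probab. Theory Related Fields*, **113**, 301–413.

Birgé, L. and Massart, P. (2000) An adaptive compression algorithm in Besov spaces. *Constr. Approx.*, **16**, 1–36.

Bruce, A.G., Gao, H.-Y. and Stuetzle, W. (1999) Subset-selection and ensemble methods for wavelet de-noising. *Statist. Sinica*, **9**, 167–182.

Bühlmann, P. and Yu, B. (2003) Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.*, **98**, 324–339.

Coifman, R.R. and Donoho, D.L. (1995) Translation-invariant de-noising. In A. Antoniadis and G. Oppenheim (eds), *Wavelets and Statistics*, pp. 125–150. New York: Springer-Verlag.

DeVore, R.A. (1998) Nonlinear approximation. *Acta Numer.*, **7**, 51–150.

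Donoho, D.L. and Johnstone, I.M. (1998) Minimax estimation via wavelet shrinkage. *Ann. Statist.*, **26**, 879–921.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1995) Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. Ser. B*, **57**, 301–369.

Genzel, M., Kutyniok, G. and März, M. (2021) $\ell^1$-analysis minimization and generalized (co-)sparsity: when does recovery succeed? *Appl. Comput. Harmon. Anal.*, **52**, 82–140.

Hall, P. and Patil, P. (1995) On wavelet methods for estimating smooth functions. *Bernoulli*, **1**, 41–58.

Mourtada, J., Gaïffas, S. and Scornet, E. (2020) Minimax optimal rates for Mondrian trees and forests. *Ann. Statist.*, **48**, 2253–2276.

Pisier, G. (1981) Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé V. Palaiseau: École Polytechnique.

Randrianarisoa, T. (2022) Smoothing and adaptation of shifted Pólya tree ensembles. *Bernoulli*, **28**, 2492–2517.

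Scott, D.W. (1985) Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Ann. Statist.*, **13**, 1024–1040.

Starck, J.-L., Elad, M. and Donoho, D.L. (2004) Redundant multiscale transforms and their application for morphological component separation. *Adv. Imaging Electron Phys.*, **132**, 287–348.

Tadmor, E., Nezzar, S. and Vese, L. (2004) A multiscale image representation using hierarchical $(BV,L^2)$ decompositions. *Multiscale Model. Simul.*, **2**, 554–579.

Tukey, J.W. (1977) *Exploratory Data Analysis*. Reading, MA: Addison-Wesley.
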